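\documentclass[11pt]{article}
\usepackage{amsthm,amsmath,amssymb,booktabs}
\usepackage[round,authoryear]{natbib}
\usepackage[colorlinks,citecolor=blue,urlcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\Rnn}{\mathbb R_{\ge 0}}
\newcommand{\rankp}{\operatorname{rank}_{+}}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\spann}{\operatorname{span}}
\newcommand{\T}{\mathcal T}

\begin{document}

\title{A Short Proof of the Positive Lovitz--Petrov Criterion\\
via Term Elimination}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Wang and Yuan showed that a nonnegative tensor decomposition is minimal if a
dimension budget plus a positive scattering term is at least $2|S|-2$ on every
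set $S$ of two or more components, and unique if this sum is at least $2|S|-1$.
Their proof depends on the Lovitz--Petrov splitting theorem, which was
established through ear decompositions of matroids. We give a short proof of
the full criterion from elementary linear algebra. The main step is an
elimination lemma: in a vanishing sum of product tensors, a nonempty set of
terms that minimizes budget minus cardinality must itself sum to zero. The lemma
is proved by projecting away one term at a time. It replaces the splitting
theorem in the argument, and it also yields that theorem as a corollary.
\end{abstract}

\section{Introduction}\label{sec:intro}

A tensor decomposition is identifiable when the tensor determines its rank-one
terms. This property is what allows the terms to be read as the parameters of a
latent-variable model \citep{AMR2009}. In such models the factors are often
nonnegative, so only nonnegative competitors have to be excluded.

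The classical sufficient condition, which ignores signs, is due to
\citet{Kruskal1977}; see \citet{Rhodes2010} for a concise proof.
\citet{LP2023} weakened it to a condition on the dimension budgets $\beta(S)$
of the sets $S$ of components. For nonnegative decompositions,
\citet{WY2026a} added a scattering term $\tau(S)\ge0$ that reflects the zero
patterns of the factors. They proved that the inequalities
\[
\beta(S)+\tau(S)\ge2|S|-2
\qquad\text{and}\qquad
\beta(S)+\tau(S)\ge2|S|-1,
\]
imposed whenever $|S|\ge2$, give minimality and uniqueness, respectively.

The deepest ingredient of their proof is a dimension bound: an irreducible
vanishing sum of $N$ product tensors has budget at most $N-2$. Both that paper
and its sequel \citep[Theorem~4.3]{WY2026b} obtain the bound by citing the
splitting theorem of \citet[Theorem~4]{LP2023}. The proof of the splitting
theorem reduces to two modes, builds an ear decomposition of a connected
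matroid, and estimates ranks along the ears. The two-mode case can also be read
off from Kneser's theorem for codes \citep[Theorem~3.3]{MZ2015}. More recently,
\citet{Sivan2026} gave a spectral proof of the Lovitz--Petrov uniqueness
theorem. That proof assumes $\beta(S)\ge2|S|-1$, so it does not cover the cases
in which $\tau$ is needed.

This paper proves the dimension bound directly. We show that in any vanishing
sum, a nonempty set $A$ of terms minimizing $\beta(A)-|A|$ has sum zero. In an
irreducible sum the whole set is therefore the only minimizer, and comparison
with a single term gives the bound. The argument is one induction, the same for
every number of modes. Together with a short support argument, it proves the
criterion of Wang and Yuan without appeal to any outside theorem.

Several ideas are borrowed. The induction follows the proof of Hall's marriage
theorem by \citet{HV1950}, and its hypothesis is the transversal condition of
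\citet{Rado1942}. Removing terms by linear maps is the classical substitution
method. \citet{Lovitz2018}, who conjectured a version of the dimension bound,
used projections in special cases, and
\citet[Proposition~3.3]{Li2026a} and \citet[Lemma~3.1]{Li2026b} combine
substitution with matroid union in the study of rank additivity. Our support
argument condenses Lemmas~4--8 of \citet{WY2026a}, and the final count over
blocks is that of \citet{LP2023} and \citet{WY2026a}. What is new, to our
knowledge, is the statement about minimizers and the resulting proof of the
dimension bound.

Section~\ref{sec:main} states the criterion. Section~\ref{sec:elim} proves the
dimension bound, Section~\ref{sec:support} treats the supports, and
Section~\ref{sec:proof} completes the proof. Section~\ref{sec:further}, which
the criterion does not need, recovers the splitting theorem.

\section{Problem Setup and Main Criterion}\label{sec:main}

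We keep the notation of \citet{WY2026a}. Let $d\ge2$, let
$[n]=\{1,\dots,n\}$, and let
\begin{equation}\label{eq:dec}
\T=\sum_{r=1}^RP_r,
\qquad
P_r=a_r^{(1)}\otimes\cdots\otimes a_r^{(d)},
\qquad
a_r^{(j)}\in\Rnn^{n_j}\setminus\{0\}.
\end{equation}
Any such expression is a \emph{nonnegative decomposition} of $\T$. Requiring
nonnegative factors is no restriction on a nonnegative rank-one term, because
the factors can be replaced by their entrywise absolute values. The least
possible length is $\rankp(\T)$, and a decomposition of that length is
\emph{minimal}. Decompositions that differ only in the order of their terms are
\emph{equivalent}. For $S\subseteq[R]$, the factor spans and the
\emph{dimension budget} are
\begin{equation}\label{eq:beta}
U_j(S)=\spann\{a_r^{(j)}:r\in S\},
\qquad
\beta(S)=\sum_{j=1}^d\bigl(\dim U_j(S)-1\bigr).
\end{equation}
Let $H_j(S)$ be the space of all vectors in $\R^{n_j}$ supported in
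$\bigcup_{r\in S}\supp a_r^{(j)}$.

A nonzero subspace $W\subseteq\R^n$ is \emph{admissible} if the cone
$C(W)=W\cap\Rnn^n$ spans it. A \emph{facet} of $C(W)$ is a face of dimension
$\dim W-1$; if $W$ is a line, the only facet is $\{0\}$. The \emph{signature}
$\mathcal A_W(x)$ of $x\in C(W)$ is the set of facets that do not contain $x$.
(Wang and Yuan write a facet as $C(W)\cap\{x_i=0\}$ and require $x_i>0$, which
is the same condition.)

\begin{definition}[Positive scattering]\label{def:tau}
Let $|S|\ge2$, and let $W_1,\dots,W_d$ be admissible subspaces with
$U_j(S)\subseteq W_j\subseteq H_j(S)$. Their \emph{bridge graph} joins distinct
$r,t\in S$ when
\[
\mathcal A_{W_j}(a_r^{(j)})\cap\mathcal A_{W_j}(a_t^{(j)})=\varnothing
\quad\text{for at most one }j.
\]
Such a tuple $(W_j)_j$ is \emph{feasible for $S$} if this graph on $S$ is
connected. With $\min\varnothing=+\infty$, set
\[
\tau(S)=\min\Bigl\{\sum_{j=1}^d\bigl(\dim W_j-\dim U_j(S)\bigr):
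(W_j)_j\text{ feasible for }S\Bigr\}.
\]
\end{definition}

The two hypotheses are
\begin{align}
\beta(S)+\tau(S)&\ge2|S|-2
&&\text{for all }S\subseteq[R],\ |S|\ge2,\tag{M}\label{eq:M}\\
\beta(S)+\tau(S)&\ge2|S|-1
&&\text{for all }S\subseteq[R],\ |S|\ge2.\tag{U}\label{eq:U}
\end{align}
The following is Theorem~1 of \citet{WY2026a}.

\begin{theorem}[Positive Lovitz--Petrov criterion]\label{thm:main}
Under \eqref{eq:M}, one has $\rankp(\T)=R$, and $P_1,\dots,P_R$ are linearly
independent. Under \eqref{eq:U}, moreover, \eqref{eq:dec} is the only
nonnegative decomposition of $\T$ of length $R$, up to equivalence.
\end{theorem}

The table shows how the proof below differs from the original one.
\begin{center}
\small
\begin{tabular}{lll}
\toprule
Step & Original proof & Present proof\\
\midrule
Dimension bound & splitting theorem (cited) & one induction\\
Facet coordinates & facial theory of polyhedra (cited)
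  & a minimal set of inequalities\\
Connectivity & bridge and rook components & a single cut\\
\bottomrule
\end{tabular}
\end{center}

\section{Vanishing Sums and the Elimination Mechanism}\label{sec:elim}

Signs play no role in this section, and the field is arbitrary. Consider a
finite family
\[
X_e=x_e^{(1)}\otimes\cdots\otimes x_e^{(d)}\in V_1\otimes\cdots\otimes V_d,
\qquad e\in E,
\]
in which zero factors are allowed. For $A\subseteq E$, define $U_j(A)$ and
$\beta(A)$ from these factors as in \eqref{eq:beta}, and put
\[
f(A)=\beta(A)-|A|.
\]

\begin{lemma}[Elimination]\label{lem:elim}
Suppose that $\sum_{e\in E}c_eX_e=0$ for some scalars $c_e$. If $K\subseteq E$
satisfies $f(A)\ge f(K)$ whenever $K\subseteq A\subseteq E$, then
$\sum_{e\in K}c_eX_e=0$.
\end{lemma}

\begin{proof}
We use induction on $|E\setminus K|$, for all families at once. There is
nothing to prove if $K=E$.

Suppose that $f(B)=f(K)$ for some $B$ with $K\subsetneq B\subsetneq E$. The
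induction hypothesis for the pair $B\subseteq E$ shows that the sum over $B$
vanishes. The induction hypothesis for the pair $K\subseteq B$ then gives the
claim.

Otherwise $f(A)\ge f(K)+1$ whenever $K\subsetneq A\subsetneq E$. Pick
$e\in E\setminus K$. Since $f(K\cup\{e\})\ge f(K)$, there is a mode $j$ with
$x_e^{(j)}\notin U_j(K)$. Choose a projection of $V_j$ that fixes $U_j(K)$
pointwise and whose kernel is the line through $x_e^{(j)}$, and apply it to the
$j$th factor of every term. The relation still holds, the factors indexed by
$K$ are unchanged, and the term indexed by $e$ becomes zero and can be dropped.
As the kernel is a line, the function $f'$ of the new family satisfies
\[
f'(A)\ge f(A)-1\ge f(K)=f'(K)
\qquad\text{for }K\subsetneq A\subseteq E\setminus\{e\}.
\]
The induction hypothesis for $K\subseteq E\setminus\{e\}$ gives the claim.
\end{proof}

Call a relation $\sum_{e\in E}c_eX_e=0$ \emph{irreducible} if
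$E\ne\varnothing$ and no nonempty proper subsum vanishes.

\begin{corollary}[Dimension bound]\label{cor:dim}
An irreducible relation among $|E|\ge2$ nonzero product tensors satisfies
$\beta(E)\le|E|-2$.
\end{corollary}

\begin{proof}
By Lemma~\ref{lem:elim}, every minimizer of $f$ among the nonempty subsets of
$E$ gives a vanishing subsum. Hence $E$ is the only minimizer. A singleton has
$f=-1$, so $f(E)\le-2$.
\end{proof}

\begin{remark}[Connection with transversals]
The hypothesis on $K$ is Rado's condition for choosing one factor from each
term outside $K$ so that the chosen vectors are independent in
$\bigoplus_jV_j/U_j(K)$. Given such a choice, all these terms could be projected
away at once. The proof above avoids Rado's theorem by running the
Halmos--Vaughan induction on the tensor identity itself.
\end{remark}

\section{Support Geometry and Feasibility}\label{sec:support}

Nonnegativity enters through the comparison of two sums. A \emph{positive
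exchange} is a relation
\begin{equation}\label{eq:exchange}
\sum_{r\in S}P_r-\sum_{s\in J}Q_s=0,
\end{equation}
where $S\subseteq[R]$ and each $Q_s$ is a product of nonzero nonnegative
vectors. We index its terms by $E=S\sqcup J$. The aim of this section is to
show that the joint factor spans $U_j(E)$ are feasible for $S$ when the
exchange is irreducible. We need one standard fact about facets, and we include
its proof.

\begin{lemma}[Facet coordinates]\label{lem:facet}
For every admissible $W\subseteq\R^n$ there is a set $I\subseteq[n]$ such that
restriction to the coordinates in $I$ is injective on $W$, and
$C(W)\cap\{x_i=0\}$ is a facet for each $i\in I$.
\end{lemma}

\begin{proof}
Take an inclusion-minimal $I$ with
$C(W)=\{x\in W:x_i\ge0\text{ for all }i\in I\}$. If $x\in W$ vanishes on $I$,
then $x$ and $-x$ are both nonnegative, so $x=0$.

By minimality, no coordinate in $I$ vanishes identically on $W$. Thus the sum
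$z$ of a nonnegative basis of $W$ is positive on $I$. For $i\in I$, minimality
also gives $y\in W$ with $y_i<0$ and $y\ge0$ on $I\setminus\{i\}$. The vector
$z_iy-y_iz$ is zero at $i$ and positive on $I\setminus\{i\}$. A neighborhood of
it in the hyperplane $\{x\in W:x_i=0\}$ therefore lies in $C(W)$, so the face
$C(W)\cap\{x_i=0\}$ has dimension $\dim W-1$.
\end{proof}

\begin{lemma}[Feasibility]\label{lem:feasible}
If \eqref{eq:exchange} is irreducible and $|S|\ge2$, then the spaces
$W_j=U_j(E)$ are feasible for $S$. In particular,
$\beta(S)+\tau(S)\le\beta(E)$.
\end{lemma}

\begin{proof}
Each $W_j$ is admissible and contains $U_j(S)$. By nonnegativity,
\begin{equation}\label{eq:supp}
\supp Q_s\subseteq\bigcup_{r\in S}\supp P_r
\qquad(s\in J).
\end{equation}
The support of a product tensor is the product of the supports of its factors,
so reading off the $j$th index in \eqref{eq:supp} gives $W_j\subseteq H_j(S)$.

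It remains to prove connectivity. Choose $I_j$ for $W_j$ by
Lemma~\ref{lem:facet}, and put $\Omega=I_1\times\cdots\times I_d$. Restriction
to the entries in $\Omega$ is injective on $W_1\otimes\cdots\otimes W_d$, being
a tensor product of injective maps. The part of the support of a term that lies
in $\Omega$ is a nonempty product set, which we call its \emph{box}.

Suppose that $S=S_1\sqcup S_2$, with both parts nonempty and no edge between
them. Let $\Omega_k$ be the union of the boxes of the $P_r$ with $r\in S_k$. If
a point in the box of $P_r$ and a point in the box of $P_t$ have the same $j$th
index $i$, then the facet $C(W_j)\cap\{x_i=0\}$ lies in the signatures of both
$a_r^{(j)}$ and $a_t^{(j)}$. Hence each point of $\Omega_1$ differs from each
point of $\Omega_2$ in at least two indices.

By \eqref{eq:supp}, the box of $Q_s$ lies in $\Omega_1\cup\Omega_2$. One can
move between any two points of a box, staying inside it, by changing one index
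at a time. So the box of $Q_s$ lies wholly in $\Omega_1$ or wholly in
$\Omega_2$. Let $J_1$ be the set of $s$ of the first kind. The subsum
\[
\sum_{r\in S_1}P_r-\sum_{s\in J_1}Q_s
\]
vanishes on $\Omega_1$, where all the omitted terms of \eqref{eq:exchange} are
zero. It also vanishes on $\Omega\setminus\Omega_1$, where all its own terms
are zero. By injectivity it is the zero tensor, contrary to irreducibility.

Thus $(W_j)_j$ is feasible, and Definition~\ref{def:tau} gives
$\tau(S)\le\beta(E)-\beta(S)$.
\end{proof}

\section{Proof of the Main Criterion}\label{sec:proof}

For an irreducible positive exchange with $|S|\ge2$, Lemma~\ref{lem:feasible}
and Corollary~\ref{cor:dim} give the positive splitting inequality
\begin{equation}\label{eq:split}
\beta(S)+\tau(S)\le\beta(E)\le|S|+|J|-2.
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $\T=\sum_{s=1}^qQ_s$ be any nonnegative decomposition. From the relation
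$\sum_rP_r-\sum_sQ_s=0$, repeatedly remove a minimal nonempty vanishing subsum.
This partitions the terms into irreducible exchanges $(S,J)$, which we call
blocks. In each block both $S$ and $J$ are nonempty, because nonzero
nonnegative tensors cannot sum to zero.

\emph{Minimality.} Assume \eqref{eq:M}. Every block has $|J|\ge|S|$: this is
clear if $|S|=1$, and it follows from \eqref{eq:split} if $|S|\ge2$. Summing
over the blocks gives $q\ge R$, so $\rankp(\T)=R$. If there were a nontrivial
relation $\sum_rc_rP_r=0$, we could scale it so that $\max_rc_r=1$. Then
$\T=\sum_r(1-c_r)P_r$ would give a nonnegative decomposition with fewer than
$R$ terms. Hence the $P_r$ are linearly independent.

\emph{Uniqueness.} Assume \eqref{eq:U} and $q=R$. Since \eqref{eq:M} holds,
every block has $|J|\ge|S|$, and $q=R$ forces equality in each. A block with
$|S|\ge2$ would have $|J|\ge|S|+1$ by \eqref{eq:U} and \eqref{eq:split}. Every
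block therefore reads $P_r=Q_s$, and the two decompositions are equivalent.
\end{proof}

\section{Structural Consequences}\label{sec:further}

The original proof passes through two statements that are finer than
Corollary~\ref{cor:dim} and \eqref{eq:split}, with dimensions of spans in place
of numbers of terms. Both follow from the lemmas above. The first is Theorem~4
of \citet{LP2023}. In the setting of Section~\ref{sec:elim}, write
$L(A)=\spann\{X_e:e\in A\}$.

\begin{corollary}[Lovitz--Petrov splitting theorem]\label{cor:lp}
Let $(X_e)_{e\in E}$ be a nonempty finite family of nonzero product tensors over
any field. If $L(K)\cap L(E\setminus K)\ne\{0\}$ for every nonempty
$K\subsetneq E$, then $\beta(E)<\dim L(E)$.
\end{corollary}

\begin{proof}
Singletons satisfy $\beta(K)<\dim L(K)$. Let $K$ be a maximal nonempty set with
this property, and suppose that $K\ne E$. Choose a minimal
$D\subseteq E\setminus K$ with $L(K)\cap L(D)\ne\{0\}$. By minimality, the
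tensors indexed by $D$ are linearly independent, and $L(K)\cap L(A)=\{0\}$ for
$A\subsetneq D$. Hence
\[
\dim L(K\cup A)\ge\dim L(K)+|A|-1
\qquad\text{for all }A\subseteq D.
\]
There is a relation on $K\cup D$ whose subsum over $K$ is nonzero. By
Lemma~\ref{lem:elim}, some nonempty $A\subseteq D$ has $f(K\cup A)<f(K)$. Then
\[
\beta(K\cup A)\le\beta(K)+|A|-1<\dim L(K)+|A|-1\le\dim L(K\cup A),
\]
which contradicts the maximality of $K$.
\end{proof}

The second is Theorem~4 of \citet{WY2026a}. That theorem allows positive
weights on the $P_r$; these can be absorbed into the factors without changing
$\beta$ or $\tau$.

\begin{corollary}[Positive splitting with spans]
Let \eqref{eq:exchange} be irreducible with $|S|\ge2$, and let $U$ and $V$ be
the spans of its terms $P_r$ and $Q_s$, respectively. Then
$\beta(S)+\tau(S)\le\dim U+\dim V-2$.
\end{corollary}

\begin{proof}
For nonempty $K\subsetneq E$, the subsum over $K$ is a nonzero element of
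$L(K)\cap L(E\setminus K)$. Lemma~\ref{lem:feasible} and
Corollary~\ref{cor:lp} therefore give $\beta(S)+\tau(S)\le\dim(U+V)-1$. Since
$U\cap V$ contains $\sum_{r\in S}P_r\ne0$, we have
$\dim(U+V)\le\dim U+\dim V-1$.
\end{proof}

\section{Conclusion}\label{sec:conclusion}

The positive Lovitz--Petrov criterion comes down to two estimates for the
budget of an irreducible exchange. The lower estimate $\beta(S)+\tau(S)$ holds
because a cut in the bridge graph would produce a vanishing subsum. The upper
estimate $|S|+|J|-2$ holds because a proper minimizer of $\beta(A)-|A|$ would
produce one as well. The second argument uses neither positivity nor the real
field, so it remains available for decompositions whose factors are subject to
other constraints.

\begin{thebibliography}{99}

\bibitem[Allman et~al.(2009)]{AMR2009}
E.~S. Allman, C.~Matias, and J.~A. Rhodes.
Identifiability of parameters in latent structure models with many observed
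variables. \emph{Annals of Statistics}, 37:3099--3132, 2009.

\bibitem[Halmos and Vaughan(1950)]{HV1950}
P.~R. Halmos and H.~E. Vaughan.
The marriage problem. \emph{American Journal of Mathematics}, 72:214--215, 1950.

\bibitem[Kruskal(1977)]{Kruskal1977}
J.~B. Kruskal.
Three-way arrays: rank and uniqueness of trilinear decompositions, with
application to arithmetic complexity and statistics.
\emph{Linear Algebra and its Applications}, 18:95--138, 1977.

\bibitem[Li(2026a)]{Li2026a}
J.~Li.
Rank and border rank additivity of complex tensors with a Hankel summand.
arXiv:2610.24982, 2026.

\bibitem[Li(2026b)]{Li2026b}
J.~Li.
Generic rank additivity for direct sums of third-order complex cubical tensors.
arXiv:2612.48074, 2026.

\bibitem[Lovitz(2018)]{Lovitz2018}
B.~Lovitz.
Toward a generalization of Kruskal's theorem on tensor decomposition.
arXiv:1812.00264, 2018.

\bibitem[Lovitz and Petrov(2023)]{LP2023}
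B.~Lovitz and F.~Petrov.
A generalization of Kruskal's theorem on tensor decomposition.
\emph{Forum of Mathematics, Sigma}, 11:e27, 2023.
Numbering as in arXiv:2103.15633.

\bibitem[Mirandola and Z\'emor(2015)]{MZ2015}
D.~Mirandola and G.~Z\'emor.
Critical pairs for the product Singleton bound.
\emph{IEEE Transactions on Information Theory}, 61:4928--4937, 2015.
Numbering as in arXiv:1501.06419.

\bibitem[Rado(1942)]{Rado1942}
R.~Rado.
A theorem on independence relations.
\emph{Quarterly Journal of Mathematics}, 13:83--89, 1942.

\bibitem[Rhodes(2010)]{Rhodes2010}
J.~A. Rhodes.
A concise proof of Kruskal's theorem on tensor decomposition.
\emph{Linear Algebra and its Applications}, 432:1818--1824, 2010.

\bibitem[Sivan(2026)]{Sivan2026}
S.~Sivan.
Polynomial-time tensor decomposition under the Kruskal condition and the
Lovitz--Petrov generalization. arXiv:2609.13693, 2026.

\bibitem[Wang and Yuan(2026a)]{WY2026a}
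H.~Wang and M.~Yuan.
Identifiability of nonnegative tensor decompositions via positive scattering.
arXiv:2609.11606, 2026.

\bibitem[Wang and Yuan(2026b)]{WY2026b}
H.~Wang and M.~Yuan.
Structure and exact certification of nonnegative tensor decompositions.
arXiv:2610.32787, 2026.

\end{thebibliography}

\end{document}
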